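# Approximation Thresholds for Euclidean Clustering with a General Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing $k$ centers in $\mathbb R^d$ when a point at distance $r$ from its nearest center pays $\varphi(r)$, for a nondecreasing loss $\varphi$. We show that the reach of the linear-time method of Kumar, Sabharwal and Sen is governed by one number, the *jump*
$$J=\lim_{\delta\to0^+}\ \sup_{r>0}\ \frac{\varphi((1+\delta)r)}{\varphi(r)} .$$
Unconditionally, no sampling procedure with sample size and list size independent of the input achieves a ratio below $J$. If $\mathrm{W}[1]$ does not have randomized fixed-parameter algorithms, then neither does any algorithm running in time $g(k)\cdot\mathrm{poly}$. This second bound assumes that radii witnessing the jump can be found in polynomial time. Both bounds are tight: for finite $J$ and unit-cost evaluation of $\varphi$, ratio $J+\varepsilon$ is achievable in time $O(nd)$ for $n$ points and fixed $k,\varepsilon$.

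The main step is a hardness result for covering, under the same complexity assumption. Given points that $k$ equal balls can cover, one cannot in time $g(k)\cdot\mathrm{poly}$ find $k$ balls of that radius covering any fixed positive fraction of them.

## 1 Introduction

Center-based clustering asks for a few representatives that lie close to a given set of data points. The price of being far from a representative depends on the application. Squared distance gives $k$-means and plain distance gives $k$-median. Robust statistics uses bounded or slowly growing penalties, and covering problems charge nothing up to a fixed radius. These are all cases of one problem. Given a nondecreasing *loss* $\varphi$ and a set $P$ of $n$ points in $\mathbb R^d$, find a set $C\subset\mathbb R^d$ of $k$ centers minimizing $\sum_{p\in P}\varphi(\mathrm{dist}(p,C))$.

Kumar, Sabharwal and Sen [18] gave $(1+\varepsilon)$-approximations for $k$-means and $k$-median in time $2^{(k/\varepsilon)^{O(1)}}nd$. Their method applies to every cost function that has a *Closeness Property*, a *Tightness Property* and a *Random Sampling Procedure*, and they expected it to have further uses. We ask how far it extends when the centers are unrestricted. The Closeness Property essentially forces the cost to have the form above (Proposition 2.3). So the question is which losses admit such an algorithm, and what ratio is possible for the others.

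### 1.1 Related work

For $k$-means the dependence on $k$ and $\varepsilon$ has been reduced to $2^{\tilde O(k/\varepsilon)}$ [11, 16]. Following Cohen-Addad et al. [8], Karthik and Minzer [17] proved a nearly matching conditional lower bound. These results concern the speed of a scheme that is known to exist. In general metrics with prescribed candidate centers, Cohen-Addad et al. [7] determined the best fixed-parameter ratios for $k$-median and $k$-means under Gap-ETH.

Several papers widen the class of objectives. Ackermann, Blömer and Sohler [2] showed that for additive costs a sampling property alone gives a linear-time scheme. Feldman and Schulman [12] built coresets for robust losses of polynomially bounded growth. Shenmaier [23] constructed polynomially many candidate centers that approximate every center with respect to all input points. This gives polynomial-time schemes for fixed $k$ when the objective is stable under small relative changes of distances. Abbasi et al. [1] treated monotone norms of the distance vector. Gadekar and Inamdar [13] treated the loss $\max\{r-r_0,0\}$, allowing $r_0$ to be enlarged by a factor $1+\varepsilon$.

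Our lower bound goes through covering by balls. Covering by two balls is NP-hard [21], but enlarging the radius by $1+\varepsilon$ makes covering by $k$ balls solvable in linear time for fixed $k,\varepsilon$ [4]. The *densest ball* problem asks for one ball of given radius containing as many points as possible. Ben-David, Eiron and Simon [5] proved it NP-hard to approximate within some constant. The related agreement problem for halfspaces is NP-hard within any factor below 2 [15]. Gao et al. [14] studied small balls of prescribed mass. Their hardness results include one that tolerates a constant-factor loss of mass, under the Small-Set Expansion Hypothesis. We know of no earlier superconstant bound for densest ball based on $\mathrm W[1]$, and of no earlier tight threshold for general losses.

### 1.2 Our results and techniques

Let $J$ be the jump of $\varphi$. Call $\varphi$ *explicit* if radii witnessing its jump can be found in polynomial time (Definition 2.2). By the *Clique assumption* we mean that no bounded-error randomized algorithm decides whether a graph $G$ has an $h$-clique in time $g(h)|G|^{O(1)}$. Here and below, $g$ denotes a computable function. We prove the following.

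1. **Sampling (Theorem 3.1).** For every loss, no sampling procedure with constant sample size and list size has ratio below $J$.
2. **General algorithms (Theorem 4.4).** Under the Clique assumption, for every explicit loss, no algorithm with running time $g(k)\cdot\mathrm{poly}$ has a constant ratio below $J$.
3. **Three clusters (Theorem 5.1).** For every explicit loss, any constant ratio below $1+\gamma(J-1)$ is NP-hard already for $k=3$. Here $\gamma>0$ is an absolute constant.
4. **Matching upper bounds (Theorems 6.2 and 6.3).** If $J<\infty$, ratio $J+\varepsilon$ is achieved by a sampling procedure. It is also achieved for $k$ clusters with $(2k)^{O(k)}nd$ arithmetic operations and evaluations of $\varphi$. The constants depend on $\varphi$ and $\varepsilon$.

In particular, a loss has a Random Sampling Procedure if and only if $J=1$. Figure 1 lists examples, all of them explicit.

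| Loss $\varphi(r)$ | $J$ | Best ratio in time $g(k)\cdot\mathrm{poly}$ |
|---|---|---|
| $r^z$, Huber, $\log(1+r^2)$, $1-e^{-r^2}$, $\min\{r^2,1\}$ | $1$ | $1+\varepsilon$ |
| $r^2$ for $r\le1$, and a penalty $a>1$ for $r>1$ | $a$ | $a+\varepsilon$, and nothing below $a$ |
| $e^r$, $\max\{r-1,0\}$, $\mathbf 1[r>1]$ | $\infty$ | no constant |

*Figure 1: Thresholds for some losses. The lower bounds use the Clique assumption.*

The second result is the main one. To reach $J$ exactly, we need instances where a good solution keeps the points just inside a critical radius, while an efficient algorithm leaves nearly all of them just outside. We obtain these from Clique. The input points are sparse random sign vectors, arranged so that a ball can do little more than select a fixed number of their coordinates. The same reduction shows that, under the Clique assumption, densest ball has no polynomial-time $n^{o(1)}$-approximation (Corollary 4.5).

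Section 2 gives the definitions. Section 3 treats a single cluster, where the role of the jump is easiest to see. Section 4 proves the general lower bound, and Section 5 treats three clusters. Section 6 gives the matching algorithms, and Section 7 lists open problems.

## 2 Clustering Problems

Point sets may contain repeated points, norms are Euclidean, and balls are closed. A *loss* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$. We write
$$f_\varphi(Q,x)=\sum_{q\in Q}\varphi(\|q-x\|),\qquad \mathrm{cost}(P,C)=\sum_{p\in P}\varphi(\mathrm{dist}(p,C)).$$
Let $\mathtt{OPT}_k(P)$ be the infimum of $\mathrm{cost}(P,C)$ over sets of at most $k$ centers. For $\rho\ge1$, a *$\rho$-approximation algorithm* returns $k$ centers of cost at most $\rho\,\mathtt{OPT}_k(P)$ with probability at least $1/2$. In the hardness results, inputs and outputs are rational, and "poly" refers to the bit length of the input.

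**Definition 2.1.** For $\delta>0$, let $\omega(\delta)$ be the least $a\ge1$ such that $\varphi((1+\delta)r)\le a\varphi(r)$ for all $r\geq 0$, or $\infty$ if there is none. The *jump* of $\varphi$ is $J=\inf_{\delta>0}\omega(\delta)$.

If $\varphi(r)/r^z$ is nonincreasing for some $z\geq0$, then $\omega(\delta)\le(1+\delta)^z$ and $J=1$. A smooth loss can have a large jump, as $e^r$ shows.

**Definition 2.2.** A loss is *explicit* if for every $\rho\in[1,J)$ there is an algorithm that, given an integer $N\geq1$, finds in time $N^{O(1)}$ a rational $r>0$ with $\varphi((1+1/N)r)>\rho\varphi(r)$.

Such an $r$ always exists, so only the cost of finding it is at issue. For $e^r$ we can take $r=N\lceil\rho\rceil$. For the other losses with $J>1$ in Figure 1 we can take $r=1$.

The framework of [18] allows a general cost $f(Q,x)$ for serving a cluster $Q$ from a center $x$. Its Closeness Property requires
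$$f(Q,x)+f(Q',x')\ge f(Q\setminus\{q\},x)+f(Q'\cup\{q\},x')$$
whenever $Q,Q'$ are disjoint, $q\in Q$ and $\|q-x\|>\|q-x'\|$. This leaves little beyond the costs $f_\varphi$.

**Proposition 2.3.** *Let $f$ be finite and nonnegative and have the Closeness Property. Suppose $f(\emptyset,x)=0$, and $f(\{q\},x)=\varphi(\|q-x\|)$ for some function $\varphi$. Then $\varphi$ is a loss, and $f(Q,x)=f_\varphi(Q,x)$ whenever all distances from $x$ to $Q$ are positive points of continuity of $\varphi$. If $f$ is continuous in $x$, then $f=f_\varphi$ everywhere.*

*Proof.* Taking $Q=\{q\}$ and $Q'=\emptyset$ shows that $\varphi$ is nondecreasing. Let $q\notin S$ and $0\le r_1<\|q-x\|<r_2$. Apply the property twice. First move $q$ from $S\cup\{q\}$ to an empty cluster centered at distance $r_1$ from $q$. Then move $q$ into $S$ from a singleton cluster centered at distance $r_2$. This gives
$$\varphi(r_1)\le f(S\cup\{q\},x)-f(S,x)\le\varphi(r_2).$$
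Let $r_1,r_2\to\|q-x\|$ and add the points of $Q$ one at a time. The last statement follows by continuity. □

**Definition 2.4.** A *$(\rho,\lambda,\beta)$-sampling procedure* receives $\lambda$ independent uniform samples from an unknown point set $Q$, in any dimension, and outputs at most $\beta$ points. It *succeeds* if one of them, $c$, has $f_\varphi(Q,c)\le\rho\,\mathtt{OPT}_1(Q)$. It must succeed with probability at least a positive constant independent of $Q$.

A Random Sampling Procedure in the sense of [18] is such a procedure for every $\rho>1$, with $\lambda,\beta$ depending only on $\rho$ and with at most linear running time. Our lower bound also lets the procedure see the whole input $P\supseteq Q$ and use unlimited time.

We use two elementary facts. If $S$ has centroid $\mu$, then for every $c$,
$$\frac1{|S|}\sum_{p\in S}\|p-c\|^2\ \ge\ \frac1{|S|}\sum_{p\in S}\|p\|^2-\|\mu\|^2. \tag{1}$$
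Also, for $N\ge1$,
$$\sqrt{1+1/(2N)}\ \ge\ 1+1/(5N). \tag{2}$$

## 3 Lower Bound for a Single Cluster

We hide the cluster among the vertices of a regular simplex. Such instances were used in [6] to bound the length of candidate lists for $k$-means.

**Theorem 3.1.** *Let $1\le\rho<J$. There is $\eta>0$ such that for every integer $N\ge2$ there is a set $P$ of $\lceil22N/\eta\rceil$ points with the following property. Let $Q$ be a uniformly random $N$-subset of $P$. A procedure that knows $P$, receives at most $\eta N/2$ samples from $Q$ and outputs $\beta$ points achieves ratio $\rho$ with probability at most $\beta2^{-\eta N/2}$. Hence no $(\rho,\lambda,\beta)$-sampling procedure exists, for any $\lambda$ and $\beta$.*

*Proof.* Fix $\rho'\in(\rho,J)$ and put $\eta=1-\rho/\rho'$. Choose $r>0$ with $\varphi((1+\frac1{5N})r)>\rho'\varphi(r)$. Let $M=\lceil22N/\eta\rceil$, and let $P$ be the standard basis of $\mathbb R^M$ scaled by $\sigma=r/\sqrt{1-1/N}$. Every point of $Q$ is at distance $r$ from the centroid of $Q$, so $\mathtt{OPT}_1(Q)\le N\varphi(r)$.

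Say that a point is *near* $c$ if it is within distance $r'=\sigma\sqrt{1-1/(2N)}$ of $c$. By (1), at most $2N$ points of $P$ are near any $c$. By (2), $r'\ge(1+\frac1{5N})r$. If at most $\eta N$ points of $Q$ are near $c$, then
$$f_\varphi(Q,c)\ge(1-\eta)N\varphi(r')>\rho N\varphi(r).$$
So a successful candidate is near at least $t=\lceil\eta N/2\rceil$ unsampled points of $Q$.

Condition on the sample and on the coins of the procedure. The candidates are now fixed. The unsampled part of $Q$ is a uniform subset, of known size, of the unsampled part of $P$. Any $t$ given unsampled points therefore all lie in $Q$ with probability at most $(N/M)^t$. Each candidate succeeds with probability at most
$$\binom{2N}{t}\Big(\frac NM\Big)^t\le\Big(\frac{4eN}{\eta M}\Big)^t\le2^{-t}.$$
A union bound gives the first claim. The second follows by letting $N\to\infty$. □

## 4 A General Lower Bound for Clustering

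Theorem 3.1 limits one technique. We now show that the same ratio limits all fixed-parameter algorithms, for explicit losses and under the Clique assumption.

### 4.1 Outline

Let $K=\binom h2$. A graph has an $h$-clique exactly when some $K$ edges touch only $h$ vertices. Color the vertices at random with $L$ colors. Prescribed colors at the ends of $K$ edges then appear with probability $L^{-h}$ if the edges form a clique and the colors are consistent. Otherwise they appear with probability at most $L^{-h-1}$. The idea of turning this one extra vertex into a large gap comes from Lin's reduction for Biclique [20].

We record the coloring in a vector with one nonzero coordinate per edge. A center supported on $K$ coordinates then tests the colors of $K$ edges. The difficulty is that a center may be any vector, and could gain by spreading its weight over many edges.

To prevent this, we give each edge a private random sign and place it in one of $L$ random slots. The small coordinates of a center then almost never contribute enough to matter. The number of large coordinates is bounded in terms of $h$ alone, so a union bound over them loses a factor independent of $L$. Taking $L$ large leaves any gap we want.

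### 4.2 The Reduction

The input is a simple graph $G=(V,E)$ with $m$ edges, a clique size $h\ge3$, and an integer $\Gamma\ge2$. We assume $m>K$, adding isolated edges if needed. Put
$$A=16K(K+h+1)^2,\qquad R=\sqrt{m-K},\qquad R'=\sqrt{m-K+1/2}.$$
Let $L$ be the least power of two that is at least $2^{K+2}3^A\Gamma$, and put
$$k=2^KL^{K+h},\qquad d=mL^3 .$$
Index the coordinates of $\mathbb R^d$ by $E\times[L]^3$. Those with first index $e$ form the *block* of $e$. Fix an order on the two ends of each edge. Figure 2 defines a random point $X$ with $\|X\|^2=m$.

> **Procedure Random-Point**
>
> 1. Choose a color $\chi(v)\in[L]$ for each vertex $v$.
> 2. Choose a slot $j_e\in[L]$ and a sign $s_e\in\{-1,1\}$ for each edge $e$.
> 3. For each edge $e=uv$, set coordinate $(e,\chi(u),\chi(v),j_e)$ of $X$ to $s_e$. Set all other coordinates to 0.

*Figure 2: Generating one input point. All choices are uniform and independent.*

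The instance $P$ consists of $n=c_0d(\Gamma k)^2$ independent copies of $X$, where $c_0$ is a large absolute integer constant. Note that $k$ depends only on $h$ and $\Gamma$.

### 4.3 Analysis and Proof of Correctness

**Theorem 4.1.** *If $G$ has an $h$-clique, then $P$ is always covered by $k$ balls of radius $R$. If it has none, then with probability at least $9/10$, every ball of radius $R'$ contains at most $n/(\Gamma k)$ points of $P$.*

*Proof.* Suppose $G$ has an $h$-clique. Let $\pi(X)$ agree with $X$ on the blocks of its $K$ edges and vanish elsewhere. Then $\|X-\pi(X)\|=R$. The vector $\pi(X)$ is determined by $h$ colors, $K$ slots and $K$ signs, so it takes at most $k$ values. These are the centers of the cover.

The other case rests on the following lemma.

**Lemma 4.2.** *If $G$ has no $h$-clique, then $\Pr[\|X-c\|\le R']\le1/(2\Gamma k)$ for every $c\in\mathbb R^d$.*

*Proof.* The event says that $2\langle X,c\rangle-\|c\|^2\ge K-\frac12$. It is empty if $c=0$. Otherwise let $w=c/\|c\|$. By the inequality of arithmetic and geometric means, the event implies
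$$\langle X,w\rangle\ \ge\ \frac{K-1/2+\|c\|^2}{2\|c\|}\ \ge\ \sqrt{K-1/2}. \tag{3}$$

Let $b=A^{-1/2}$. Call coordinate $i$ *heavy* if $|w_i|>b$. There are at most $A$ heavy coordinates. Let $w'$ be $w$ with its heavy coordinates set to zero, and let $Y=\langle X,w'\rangle$.

If $X$ is nonzero on at most $K-1$ heavy coordinates, these contribute at most $\sqrt{K-1}$ to $\langle X,w\rangle$, by Cauchy–Schwarz. Moreover,
$$\sqrt{K-1/2}-\sqrt{K-1}\ \ge\ \frac1{4\sqrt K}=b(K+h+1).$$
So (3) implies one of the following two events.

*Event 1: $X$ is nonzero on some $K$ heavy coordinates.* Fix $K$ coordinates. They can all be nonzero only if they lie in the blocks of $K$ distinct edges. Since $G$ has no $h$-clique, these edges touch at least $h+1$ vertices. The coordinates prescribe the colors of these vertices and the slots of the $K$ edges. They are therefore all nonzero with probability at most $L^{-(K+h+1)}$. There are at most $2^A$ sets of heavy coordinates, so Event 1 has probability at most $2^AL^{-(K+h+1)}$.

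*Event 2: $Y\ge b(K+h+1)$.* Condition on $\chi$. For $e=uv$, write $x_{e,j}=w'_{(e,\chi(u),\chi(v),j)}/b$. Then $|x_{e,j}|\le1$ and $\sum_{e,j}x_{e,j}^2\le A$. Also $Y/b=\sum_es_ex_{e,j_e}$ is a sum of independent terms. For $|x|\le1$, the power series of $\cosh$ gives
$$\cosh(x\ln L)\le1+x^2(\cosh(\ln L)-1)\le1+Lx^2 .$$
Hence
$$\mathbb E\big[L^{Y/b}\mid\chi\big]=\prod_{e}\frac1L\sum_{j=1}^L\cosh(x_{e,j}\ln L)\le\prod_e\Big(1+\sum_jx_{e,j}^2\Big)\le \exp(A).$$
By Markov's inequality, Event 2 has probability at most $\exp(A)L^{-(K+h+1)}$.

The two probabilities sum to at most
$$2\cdot3^AL^{-(K+h+1)}=\frac{2^{K+1}3^A}{kL}\le\frac1{2\Gamma k}.$$
This proves Lemma 4.2. □

It remains to pass from the distribution to $P$. Balls in $\mathbb R^d$ have VC dimension $d+1$ [9]. For a family of VC dimension $v$, a sample of size $O(v/\alpha^2)$ estimates the probabilities of all its members to within $\alpha$, with probability at least $9/10$ [19]. Taking $\alpha=1/(2\Gamma k)$ proves Theorem 4.1. □

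Next we place the gap between $R$ and $R'$ at a radius where the loss jumps.

**Lemma 4.3.** *Let $\varphi$ be explicit and fix $\rho'\in[1,J)$. Given $N$ in unary and rationals $R^2,R'^2$ with $R'\ge(1+1/N)R>0$, we can find in polynomial time a rational $\sigma>0$ with $\varphi(\sigma R')>\rho'\varphi(\sigma R)$.*

*Proof.* Let $a=1+1/(3N)$, so that $a^2\le1+1/N$. Find $r$ with $\varphi(ar)>\rho'\varphi(r)$. By approximating a square root, find a rational $\sigma$ with $r/a\le\sigma R\le r$. Then $\sigma R'\ge ar$, and the claim follows by monotonicity. □

We can now prove the main theorem.

**Theorem 4.4.** *Let $\varphi$ be an explicit loss and let $1\le\rho<J$. Under the Clique assumption, clustering with loss $\varphi$ has no $\rho$-approximation algorithm with running time $g(k)\cdot\mathrm{poly}$.*

*Proof.* Suppose it has one. Fix $\rho'\in(\rho,J)$ and an integer $\Gamma\geq2$ with $(1-1/\Gamma)\rho'\ge\rho$. Given $G$ and $h$, construct $P$ and $k$. By (2), $R'\ge(1+\frac1{5m})R$, so Lemma 4.3 supplies a scale $\sigma$. Run the algorithm three times on $\sigma P$. Accept if some run has more than $n/\Gamma$ points within distance $\sigma R'$ of its centers. This takes time $g'(h)|G|^{O(1)}$ for a computable $g'$.

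If $G$ has no $h$-clique, Theorem 4.1 shows that we accept with probability at most $1/10$.

If $G$ has an $h$-clique, then $\mathtt{OPT}_k(\sigma P)\le n\varphi(\sigma R)$. A solution that fails our test costs at least
$$(1-1/\Gamma)\,n\,\varphi(\sigma R')>\rho\,n\,\varphi(\sigma R)\ge\rho\,\mathtt{OPT}_k(\sigma P).$$
So we accept with probability at least $7/8$. This contradicts the Clique assumption. □

### 4.4 Applications to Covering by Balls

In the following problems the radius is part of the input and is specified by its square.

**Corollary 4.5.** *Under the Clique assumption, the following hold for randomized algorithms.*

*(a) Fix $\eta>0$. Given $n$ points that can be covered by $k$ balls of radius $R$, no algorithm with running time $g(k)\cdot\mathrm{poly}$ finds $k$ balls of radius $R$ covering $\eta n$ points.*

*(b) Let $u:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. Densest ball has no polynomial-time approximation within a factor $n^{1/u(n)}$.*

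*Proof.* Part (a) follows from Theorem 4.1 with a constant $\Gamma>1/\eta$.

For (b), take $\Gamma=\lceil m^{1/h^2}\rceil$. Since $K+h\le h^2$, we have $k\le g_1(h)m$ and $m\le n\le g_2(h)m^4$ for computable $g_1,g_2$. We may assume $m\ge g_2(h)$ and $u(m)>5h^2$. Otherwise $m$ is bounded by a computable function of $h$, and we use brute force. Now $n^{1/u(n)}\le m^{5/u(m)}<\Gamma$.

If $G$ has an $h$-clique, some ball of radius $R$ contains at least $n/k$ points. The approximation algorithm then finds one with more than $n/(\Gamma k)$ points. If $G$ has none, then with probability at least $9/10$ no such ball exists. □

## 5 Clustering with Three Centers

In Theorem 4.4 the number of clusters grows. A weaker ratio, still above 1 whenever $J>1$, is hard already for $k=3$.

We use the following form of Petrank's theorem [22]; see [10] for the regular case. There is a rational $\gamma\in(0,1/4)$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $4\gamma$ fraction of the edges monochromatic.

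**Theorem 5.1.** *Let $\varphi$ be explicit and let $1\le\rho<1+\gamma(J-1)$. Finding a solution of cost at most $\rho\,\mathtt{OPT}_3$ is NP-hard.*

*Proof.* Take three disjoint copies of the given graph, with $n$ vertices in total. This preserves the gap. If the graph is 3-colorable, it now has a proper coloring with classes of size $n/3$.

Orient the edges arbitrarily, and represent each vertex by its signed incidence vector. These vectors have squared norm 5. A set of $s$ vertices spanning $t$ edges has centroid of squared norm $(5s-2t)/s^2$. Put
$$R^2=5-\frac{15}n,\qquad R'^2=5-\frac{15}{(1+\gamma)n},\qquad R''^2=5-\frac5{\sqrt n}.$$
An independent set of size $n/3$ lies at distance exactly $R$ from its centroid. So in the colorable case, three balls of radius $R$ cover all the points.

Call three centers *good* if fewer than $\gamma n$ points are farther than $R'$ from all of them. We claim that good centers exist only in the colorable case. Let $s_0=(1+\gamma)n/3$. Suppose $s\ge1$ vertices spanning $t$ edges lie in a ball of radius $R'$. By (1), $(5s-2t)/s^2\ge5/s_0$. Hence $s\le s_0$ and
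$$2t/5\le s(s_0-s)/s_0\le s_0-s.$$
Given good centers, color each vertex by its nearest center. Summing the last inequality over the three colors shows that the covered vertices span fewer than $5\gamma n$ monochromatic edges. Fewer than $5\gamma n$ edges touch uncovered vertices. The total is less than a $4\gamma$ fraction of the $5n/2$ edges, which proves the claim.

It remains to show that, in the colorable case and after scaling, every $\rho$-approximate solution is good. We have $R'\ge(1+\frac\gamma{3n})R$. For a fixed $\rho'\in[1,J)$, scale by the factor $\sigma$ of Lemma 4.3 and put $F=\varphi(\sigma R')$. Then $\mathtt{OPT}_3<nF/\rho'$. A solution that is not good costs at least $\gamma nF$. If $J=\infty$, we finish by taking $\rho'=\rho/\gamma$.

If $J<\infty$, fix $J'>J$. Since $R'/R''\to1$, we have $\varphi(\sigma R'')\ge F/J'$ for large $n$. By (1), a ball of radius $R''$ contains at most $\sqrt n$ of the unscaled points. So a solution that is not good costs at least
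$$nF\Big(\gamma+\frac{1-\gamma-3/\sqrt n}{J'}\Big).$$
As $\rho',J'\to J$ and $n\to\infty$, the ratio of this to $nF/\rho'$ tends to $1+\gamma(J-1)>\rho$. Suitable constants $\rho',J'$ therefore work for all large $n$. □

## 6 Matching Algorithms

We now show that $J$ cannot be replaced by a larger number in Theorems 3.1 and 4.4. The algorithms combine known ideas: moving a center toward a badly served point [3, 23], and finding such points by sampling in proportion to cost [1, 16]. We measure progress against a low quantile of each cluster's distances, which requires neither convexity nor continuity of the loss.

Assume $J<\infty$. Fix $\varepsilon,\delta\in(0,1]$ with $\omega=\omega(\delta)<\infty$. For small $\delta$, $\omega$ is as close to $J$ as we wish. Iterating the definition of $\omega$ gives a finite $B\ge\omega$ with $\varphi(4r/\delta)\le B\varphi(r)$ for all $r$. Put
$$T=\lceil(4/\delta)\ln(2/\delta)\rceil,\qquad \mathrm{step}(c,q)=(1-\delta/2)\,c+(\delta/2)\,q .$$
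For $\theta\in(0,1/2]$, the *$\theta$-radius* of a nonempty set $Q$ about $o$ is the least $\Delta$ such that at least $\theta|Q|$ points of $Q$ lie within distance $\Delta$ of $o$.

**Lemma 6.1.** *Let $\Delta$ be the $\theta$-radius of $Q$ about $o$. Let $C$ be a set of centers, let $c\in C$ be nearest to $o$, and let $D=\|c-o\|$. Call $q\in Q$ a witness if $\mathrm{dist}(q,C)>(1+\delta)\|q-o\|$. Then:*

*(a) Every witness has $\varphi(\mathrm{dist}(q,C))\le B\varphi(D/2)$.*

*(b) Every witness has $\|\mathrm{step}(c,q)-o\|\le e^{-\delta/4}D$.*

*(c) If $D\le\delta\Delta$, there are fewer than $\theta|Q|$ witnesses.*

*(d) $|Q|\varphi(\Delta)\le2f_\varphi(Q,o)$.*

*Proof.* Since $\mathrm{dist}(q,C)\le\|q-o\|+D$, a witness has $\|q-o\|<D/\delta$ and $\mathrm{dist}(q,C)\le2D/\delta$. This gives (a). Fewer than $\theta|Q|$ points are at distance less than $\Delta$ from $o$, which gives (c) and (d). For (b), let $\tau=\delta/2$ and use the identity
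$$\|\mathrm{step}(c,q)-o\|^2=(1-\tau)D^2+\tau\big(\|q-o\|^2-(1-\tau)\|q-c\|^2\big).$$
The last term is not positive, because $\|q-c\|>(1+\delta)\|q-o\|$ and $(1-\tau)(1+\delta)^2\ge1$. □

In both proofs below we compare the output with an arbitrary fixed solution. The same guarantee against the infimum follows by taking solutions whose costs decrease to it.

### 6.1 Random Sampling Procedure

**Theorem 6.2.** *There is an $(\omega+\varepsilon,\lambda,\lambda^{T+1})$-sampling procedure with $\lambda=\lceil4B(T+1)/\varepsilon\rceil$. It succeeds with probability at least $1/2$ and takes time $O(T\lambda^{T+1}d)$.*

*Proof.* For each subsequence $q_0,\dots,q_t$ of the sample with $t\le T$, start at $q_0$, step toward $q_1,\dots,q_t$ in turn, and output the resulting point.

Fix $o$, let $\theta=\varepsilon/(2B)$, and let $\Delta$ be the $\theta$-radius of $Q$ about $o$. For the analysis, read the samples in order. Wait for one within distance $\Delta$ of $o$, and call it $c$. While there are at least $\theta|Q|$ witnesses for $\{c\}$, wait for a witness $q$ and replace $c$ by $\mathrm{step}(c,q)$.

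By (b) and (c), this stops within $T$ steps. Each wait has mean at most $1/\theta$. So by Markov's inequality, $\lambda$ samples suffice with probability at least $1/2$. The final $c$ is then on the list and lies within distance $\Delta$ of $o$. A point that is not a witness pays at most $\omega$ times its cost at $o$. By (a) and (d),
$$f_\varphi(Q,c)\le\omega f_\varphi(Q,o)+\theta|Q|B\varphi(\Delta)\le(\omega+\varepsilon)f_\varphi(Q,o).\qquad\square$$

With Theorem 3.1, this shows that a Random Sampling Procedure exists if and only if $J=1$.

### 6.2 The Clustering Algorithm

Put
$$\xi=\frac{\varepsilon}{\omega+\varepsilon},\qquad\theta=\frac{\xi}{4kB},\qquad p_0=\frac{\theta\xi}{2k^3B}.$$
The algorithm runs the trial in Figure 3 independently $\lceil p_0^{-kT}\rceil$ times and returns the cheapest solution seen.

> **Procedure Trial**
>
> 1. Place $c_1,\dots,c_k$ at an arbitrary input point. Let $C$ denote the current centers.
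> 2. Repeat $kT$ times, stopping early if the cost is zero:
>    - Draw $q\in P$ with probability proportional to $\varphi(\mathrm{dist}(q,C))$.
>    - Draw $i,j\in[k]$ uniformly and independently.
>    - With probability $1/2$ set $c_j=q$. Otherwise set $c_j=\mathrm{step}(c_i,q)$.

*Figure 3: One trial of the clustering algorithm.*

**Theorem 6.3.** *The algorithm is an $(\omega+\varepsilon)$-approximation. It uses $(2kB/\varepsilon)^{O(kT)}nd$ arithmetic operations and evaluations of $\varphi$.*

*Proof.* Fix centers $o_1,\dots,o_k$ with clusters $P_1,\dots,P_k$ and cost $F$. For nonempty $P_j$, let $\Delta_j$ be its $\theta$-radius about $o_j$.

Suppose the current cost $W$ exceeds $(\omega+\varepsilon)F$. Define the witnesses in each $P_j$ with respect to $o_j$ and $C$. The other points pay at most $\omega F$ in total. So for some $j$, the witnesses in $P_j$ pay more than $\xi W/k$. Select the first such $j$. Let $c_i$ be a center nearest to $o_j$, at distance $D$.

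We must have $D>\delta\Delta_j$. Otherwise, by (a), (c) and (d), these witnesses would pay at most
$$\theta|P_j|B\varphi(\Delta_j)\le2\theta BF\le\xi W/(2k).$$
We define a *useful move* for $j$ in each of the two remaining cases.

- *$D>2\Delta_j$.* A useful move draws $q\in P_j$ within distance $\Delta_j$ of $o_j$ and sets $c_j=q$. Such points are at distance at least $D/2$ from $C$, so they pay at least $\theta|P_j|\varphi(D/2)$. By (a), this is at least $\theta\xi W/(kB)$.
- *$\delta\Delta_j<D\le2\Delta_j$.* A useful move draws a witness $q\in P_j$ and sets $c_j=\mathrm{step}(c_i,q)$.

In either case the next move is useful with probability at least $p_0$.

Consider a sequence of useful moves. A move for $j$ changes only $c_j$. After the first move for $j$, we have $\|c_j-o_j\|\le2e^{-\delta/4}\Delta_j$. Every later move for $j$ is of the second kind, and by (b) it multiplies this distance by at most $e^{-\delta/4}$. After $T$ moves for $j$ the distance is at most $\delta\Delta_j$, and $j$ cannot be selected again.

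Hence the cost falls to at most $(\omega+\varepsilon)F$ within $kT$ useful moves. A trial succeeds with probability at least $p_0^{kT}$, and some trial succeeds with probability at least $1-1/e$. Each round takes $O(ndk)$ operations, and $1/\xi\le2B/\varepsilon$. This gives the running time. □

**Remark 6.4.** Explicitness cannot simply be dropped from Theorems 4.4 and 5.1. Let $t_0=0$, $t_1=2$ and $t_{i+1}=2^{t_i}$ for $i\ge1$. Let $\varphi$ be continuous, equal to $r^2$ on $[0,2]$, and a multiple of $r^{2i}$ on $[t_{i-1},t_i]$. Then $J=\infty$.

Suppose the input has diameter at most $U\ge2$. The algorithm keeps its centers in the convex hull of the input, so we may run it with the loss $\varphi(\min\{r,U\})$. This loss has $\omega(\delta)\le(1+\delta)^z$ with $z=O(\log^*U)$. Taking $\delta=\varepsilon/(4z)$ gives ratio $1+2\varepsilon$. The factor multiplying $nd$ is at most $\exp(az^3)\le\exp(a^2+z^6)$ for some $a=a(k,\varepsilon)$, and $\exp(z^6)=O(\log U)$. So this loss has a fixed-parameter scheme on inputs written in binary: its steep parts occur only at radii too long to write down.

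## 7 Conclusions

The jump of the loss determines the best ratio for the sampling procedures on which the method of [18] is built. For explicit losses and under the Clique assumption, it also determines the best ratio in time $g(k)\cdot\mathrm{poly}$. For these losses, allowing an arbitrary fixed polynomial in the input size gives no better threshold than linear time.

Three questions remain. First, we have not determined the threshold for a fixed number of clusters. For $k=3$ and explicit losses, our bounds place it between $1+\gamma(J-1)$ and $J$. Second, it would be interesting to prove the covering gap of Theorem 4.1 NP-hard with $k$ depending only on $\Gamma$. This would extend Theorem 4.4 to running times of the form $n^{g(k)}$. Third, our algorithms place centers outside the input set, so the classification does not cover the discrete problems in which centers must be input points.
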